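# Type I error of the privacy-preserving chi-squared test for small samples

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** RandChiDist adds Laplace noise to the χ² value of an $I\times J$ contingency table with public row sums, and compares the result with the sum of a χ² variable and a Laplace variable. The method is intended for small samples, but this reference distribution is a large-sample limit. We ask when the noise required for $\epsilon$-differential privacy makes the reference distribution reliable, with no condition on expected counts.

**Results:** For fixed $J$ and fixed row proportions, we find an explicit critical value $\epsilon_c\ge2$. Below it, the Type I error is at most a constant times the significance level $\alpha$, simultaneously for all sample sizes, null distributions and levels. Above it, except for two equal rows, the worst-case error is $\alpha^{\gamma+o(1)}$ as $\alpha\to0$, with an explicit $\gamma<1$. We also prove two exponential-moment bounds that hold for all column sums. The first, for arbitrary row sums, is that of a gamma distribution whose scale is of the order of the global sensitivity. The second, for rows of equal size $m$ and noise scale at least $2I$, is that of a χ² distribution with $(I-1)J$ degrees of freedom, or with $(I-1)(J-1)m/(m-7)$ if $m>7$.

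**Conclusions:** The bounds give a closed-form private $p$-value that is valid at every sample size and needs no additional noise. It is available for all margins when $\epsilon<1$. They also certify RandChiDist itself. For a $4\times4$ table with 25 samples per row and $\epsilon=0.1$, its Type I error is at most $1.006\alpha$ for every $\alpha\le0.05$.

**Keywords:** Differential privacy, Chi-squared testing, Finite-sample validity, Moment generating function

## Introduction

Genome-wide association studies (GWAS) often apply the χ² test to tables with very small cells, at levels as low as $5\times10^{-8}$. Both features make the χ² approximation doubtful. Privacy protection introduces a further source of error, because the published statistic must contain noise.

Sei and Ohsuga [1] calculated the global sensitivity of the χ² value for an $I\times J$ table with public row sums and used it to build RandChiDist. They treat control of the Type I error as a hard constraint and support it with experiments. In earlier simulations, Uhler et al. [2] noticed that the noisy statistic is close to its limiting distribution even for tables on which the noiseless statistic is not. To our knowledge, this observation has not been proved, and its limits are unknown.

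In this paper, we determine when privacy noise can replace a large sample. The upper tail of a statistic with Laplace noise of scale $b$ is controlled by one number, its moment generating function at $1/b$. Small cells inflate this number, but small rows also increase the sensitivity, and hence $b$. We compare these two effects and obtain the following results.

- For arbitrary margins, we bound the moment generating function by that of a gamma distribution (Theorem 1). For fixed $J$ and $\alpha<1/2$, the Type I error is then at most $\alpha(1+O(\epsilon/n+\epsilon^2))$ as $\epsilon\to0$, uniformly over $I$, the row sums and the null distribution. Here $n$ is the sample size.
- For equal row sums and $b\ge2I$, we bound it by that of a χ² distribution with almost the classical degrees of freedom (Theorem 2). The Type I error is then at most $4.5\,\alpha\log(1/\alpha)$ for $\alpha\le1/e$, whatever the size of the table. For unequal rows, it can approach $1/2$ at any level.
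- For fixed $J$ and row proportions, we find the critical privacy parameter and the exact exponent of the worst-case error (Theorem 3).

"Preliminaries" section fixes the notation, and "Related work" section describes earlier results. "Proposed method" section proves the theorems and derives a valid $p$-value. "Evaluation" section examines significance and power. "Discussion" and "Conclusion" sections close the paper.

## Preliminaries

### χ² hypothesis test of independence

Let $I,J\ge2$. The table $(O_{ij})$ has fixed row sums $1\le m_1\le\dots\le m_I$, column sums $s=(s_j)$ and total $n$. Put $p_i=m_i/n$ and $\nu=(I-1)(J-1)$. The χ² value is

$$X=n\Big(\sum_{i,j}\frac{O_{ij}^2}{m_is_j}-1\Big),$$

where empty columns are omitted from the sum.

Under the null hypothesis $H_0$, the rows are independent multinomial vectors with a common unknown probability vector $q$. Given $s$, the probability of a table is proportional to $\prod_{i,j}1/O_{ij}!$. Equivalently, the row labels are assigned to the $n$ individuals uniformly at random.

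We write $\psi(u)=E e^{uX}$ under $H_0$. The symbol $\chi^2_\nu$ denotes a χ² variable, and $F_\nu$ its distribution function.

### Privacy model

We use $\epsilon$-differential privacy [3] with public row sums, as in [1]. The global sensitivity obtained there is

$$\Delta_R=\begin{cases}\dfrac{(m_1+m_2)n}{m_1(1+m_2)}&J\ge3,\\[2mm] \dfrac{n^2}{m_1(n-m_1+1)}&J=2.\end{cases}$$

In both cases, $\Delta_R\ge n/m_1\ge I$. Put $t=\epsilon/\Delta_R$, and let $L$ be an independent Laplace variable with scale $b=1/t$. RandChiDist releases $X+L$. It rejects $H_0$ when $X+L\ge z_\alpha$, where $P(\chi^2_\nu+L\ge z_\alpha)=\alpha$.

The function $S(x)=P(L\ge x)$ satisfies

$$S(x)\le\tfrac12e^{-tx}\ \ (\text{with equality for }x\ge0),\qquad S(x-u)\le e^{tu}S(x)\ \ (u\ge0).\tag{1}$$

Since $S(z_\alpha)\le\alpha$, we have $z_\alpha\ge b\log(1/(2\alpha))$ for $\alpha<1/2$. Moreover, under $H_0$,

$$P(X+L\ge z)\le\tfrac12\psi(t)e^{-tz},\qquad P(X+L\ge z_\alpha)\le\psi(t)\,\alpha.\tag{2}$$

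If $t<1/2$ and $\alpha<1/2$, applying (1) to $\alpha=E\,S(z_\alpha-\chi^2_\nu)$ gives

$$F_\nu\big((1-2t)z_\alpha\big)\le2\alpha e^{tz_\alpha}(1-2t)^{\nu/2}\le1.\tag{3}$$

For the left inequality, we keep only the event $\chi^2_\nu\le z_\alpha$.

## Related work

The convolution used by RandChiDist appears in [2] for two equal groups and three categories. Yu et al. [4] extended the sensitivity calculation to unequal groups. Wang et al. [5], Gaboardi et al. [6] and Kifer and Rogers [7] perturb the cells and calibrate their independence tests by limit theorems or estimated null distributions.

Several general methods are valid at every sample size. The permutation test of Kim and Schrab [8] uses twice the usual Laplace scale and releases the decision at one prespecified level. Kazan et al. [9] split the sample. Awan and Wang [10] use simulation with a search over the nuisance parameters. Our $p$-value uses the whole sample and the usual noise scale, serves all levels at once, and has a closed form. The elementary step (2) is related to the construction of private e-values [11].

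For the non-private statistic, Gaunt et al. [12] bound the additive error of the χ² approximation in goodness-of-fit testing. Kim et al. [13] give tail bounds with unspecified constants for permuted χ²-type statistics, and Kunisky [14] treats the uniform multinomial distribution. The closest result to Theorems 1 and 2 is Agrawal's bound [15] for the multinomial likelihood-ratio statistic, which is the square of the limiting moment generating function. The second bound of Theorem 2 concerns Pearson's statistic with both margins fixed, and it converges to the limiting function itself as the rows grow.

Our proofs use several known ideas.

- Theorem 1 applies Chatterjee's exchangeable-pair method [16] to the basic moves on tables [17]. The factor $(n-1)/n$ is E. S. Pearson's correction [18].
- For equal rows, $e^{tX}$ is the weight of a mean-field Potts model in each column. Conditioning such a model on two labels is a standard device [19], and Lemma 3(a) is a mean-field inequality in the spirit of [20].
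- Theorem 3 uses inequalities of Hoeffding [21] and Agrawal [15]. Its lower bound is a large-deviation comparison of the kind made in [22]. For equal rows and $J\ge3$, its critical value coincides with the Potts critical point [23].

## Proposed method

### Overview

We leave the release $X+L$ unchanged and bound $\psi(t)$ using public quantities only. The next two sections give bounds that hold conditionally on any column sums, and therefore also for every $q$. We then locate the critical privacy parameter and turn the bounds into a test. Each theorem is followed by its proof and then by the auxiliary statements that the proof uses.

### Exponential moments for arbitrary margins

**Theorem 1** *Let $Q=(n-1)X/n$ and*

$$\kappa=\frac{1+\sqrt2}{2}\Big(\frac n{m_1}+\min(I,J)+1\Big).$$

*For all margins and $0\le u<1/\kappa$, under $H_0$,*

$$E[e^{uQ}\mid s]\le(1-\kappa u)^{-\nu/\kappa}.$$

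The right side is the moment generating function of a gamma distribution with mean $\nu$ and scale $\kappa\le3.1\Delta_R$. When no column is empty, $\nu$ is the exact mean of $Q$.

*Proof* The bound increases with $J$, and $X=0$ if only one column is occupied. We may therefore delete the empty columns. All expectations are conditional on $s$. Put $\phi=X/n$, $r_{ij}=1/(m_is_j)$ and $c_0=(1+\sqrt2)/2$.

A move $(i,j;k,l)$, with $i\ne k$ and $j\ne l$, subtracts one from cells $[i,j]$ and $[k,l]$ and adds one to cells $[i,l]$ and $[k,j]$. Give it weight $O_{ij}O_{kl}$, and write $\sum^*$ for the weighted sum over all moves. Its reverse is the move $(i,l;k,j)$ from the resulting table. Primes refer to that table and that move. The product of the table's probability and the move's weight is unchanged by reversal.

Define

$$w=r_{ij}O_{ij}+r_{kl}O_{kl}-r_{il}O_{il}-r_{kj}O_{kj},\qquad \eta=\tfrac12(r_{ij}+r_{kl}+r_{il}+r_{kj}),$$

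$$g=w-\eta,\qquad f=w-r_{il}-r_{kj}.$$

Then $Q-Q'=2(n-1)g$, $w=\eta+g$, $w'=\eta-g$ and $f'=-f$.

Orient each pair of mutually reverse moves so that $g\ge0$. Using $f\le g+\eta$, $\tanh x\le x$ for $x\ge0$, and $g(g+\eta)\le c_0(g^2+\eta^2)$, we obtain

$$\begin{aligned}f\,(e^{uQ}-e^{uQ'})&\le u(n-1)\,g(g+\eta)(e^{uQ}+e^{uQ'})\\&\le c_0u(n-1)(g^2+\eta^2)(e^{uQ}+e^{uQ'})\\&\le c_0u(n-1)\big(w^2e^{uQ}+w'^2e^{uQ'}\big).\end{aligned}$$

The last step adds a nonnegative multiple of $2g\eta(e^{uQ}-e^{uQ'})\ge0$. Summing over these pairs gives

$$E\big[e^{uQ}\textstyle\sum^*f\big]\le c_0u(n-1)\,E\big[e^{uQ}\textstyle\sum^*w^2\big].$$

By Lemma 1, $E[(Q-\nu)e^{uQ}]\le\kappa u\,E[Qe^{uQ}]$. Thus the derivative of $\log Ee^{uQ}$ is at most $\nu/(1-\kappa u)$, and integration proves the theorem. Antisymmetry of $f$ also gives $E\sum^*f=0$, that is, $EQ=\nu$. □

**Lemma 1** *If no column is empty, then $\sum^*f=2(Q-\nu)$ and $\sum^*w^2\le2\phi\,(n/m_1+\min(I,J)+1)$.*

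*Proof* Put $y_{ij}=r_{ij}O_{ij}-1/n$. Then

$$\sum_im_iy_{ij}=\sum_js_jy_{ij}=0,\qquad \sum_{i,j} O_{ij}y_{ij}=\sum_{i,j} m_is_jy_{ij}^2=\phi.$$

We have $w=y_{ij}+y_{kl}-y_{il}-y_{kj}$, which vanishes when $i=k$ or $j=l$. Sums of $w$ and $w^2$ may therefore run over all indices, and $\sum^*w=2n\phi$. Also,

$$\textstyle\sum^*r_{il}=\sum_{i,l}r_{il}(m_i-O_{il})(s_l-O_{il})=IJ-I-J+1+\phi=\nu+\phi,$$

and the same holds for $r_{kj}$. This proves the first assertion.

Let $B_{ij}=\sqrt{m_is_j}\,y_{ij}$. On expanding $w^2$, products of two terms in the same row or column sum to zero. The remaining terms give

$$\textstyle\sum^*w^2=2n\sum_{i,j}O_{ij}y_{ij}^2+2\phi+2\phi^2+2\operatorname{tr}(BB^{\mathsf T})^2.$$

The singular values of $B$ are the canonical correlations of the table. They are at most 1, at most $\min(I,J)-1$ of them are nonzero, and their squares sum to $\phi$. Hence $\phi\le\min(I,J)-1$ and $\operatorname{tr}(BB^{\mathsf T})^2\le\phi$. Finally, $O_{ij}\le m_is_j/m_1$ gives $\sum O_{ij}y_{ij}^2\le\phi/m_1$. □

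### Exponential moments for equal row sums

For equal rows, the scale $\kappa$ can be replaced by the χ² scale 2, independently of $I$.

**Theorem 2** *Suppose that every row sum equals $m$ and that $0\le t\le1/(2I)$. For all column sums, under $H_0$,*

$$E[e^{tX}\mid s]\le(1-2t)^{-\nu^*/2},\qquad \nu^*=\min\Big\{\nu+I-1,\ \frac{2m\,\nu}{2m-1-25It}\Big\},$$

*where the second entry is omitted unless its denominator is positive.*

In particular, $\nu^*\le\nu m/(m-7)$ if $m>7$. For RandChiDist, the condition on $t$ holds whenever $\epsilon\le1/2$. If $J\ge3$, it holds whenever $\epsilon\le m/(m+1)$.

We first set up the proof. Delete the empty columns as before, assume $t>0$, and put

$$\theta=It\le\tfrac12,\qquad\beta_j=\theta/s_j.$$

Regard the columns as fixed sets of individuals. Let $E_t$ denote expectation when each assignment of row labels has probability proportional to $e^{tX}$.

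For a pair of rows $i\ne k$, define

$$\sigma_j=O_{ij}+O_{kj},\qquad D_j=O_{ij}-O_{kj},\qquad v_j=\frac{\sigma_j}{1-\beta_j(\sigma_j-1)}.$$

Then $\sigma_j\le v_j\le\sigma_j/(1-\theta)$ and $\sum_j\sigma_j=2m$. Summing over pairs of rows gives

$$X=\sum_{i<k}\sum_jD_j^2/s_j.\tag{4}$$

Let $\mathcal F_{ik}$ record which individuals have a label in $\{i,k\}$, together with the labels of all other individuals. Give an individual *spin* $+1$ for label $i$ and spin $-1$ for label $k$.

We have $e^{tX}\propto\exp(\sum_{h,j}\beta_jO_{hj}^2)$ and $O_{ij}^2+O_{kj}^2=(\sigma_j^2+D_j^2)/2$. Given $\mathcal F_{ik}$, a spin configuration therefore has weight

$$\exp\Big(\tfrac12\sum_j\beta_jD_j^2\Big)\mathbf 1\Big\{\sum_jD_j=0\Big\}.\tag{5}$$

Put $G_j=E_t[D_j^2\mid\mathcal F_{ik}]$.

*Proof of Theorem 2* Proposition 1 below gives $E_tv_j\le2s_j/(I(1-2t))$. Proposition 2 gives $G_j\le v_j$. By (4),

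$$E_tX\le\frac{(I-1)J}{1-2t}=\frac{\nu+I-1}{1-2t}.$$

Next, use (6) of Proposition 2 with $\lambda=s_j/n$. We have

$$\sum_j\frac1{s_j}\Big[\Big(1-\frac{s_j}n\Big)^2s_j+\frac{s_j^2}{n^2}\sum_{l\ne j}(s_l+12.5\,\theta)\Big]=(J-1)\Big(1+\frac{12.5\,\theta}n\Big).$$

Consequently,

$$\Big(1-\frac{1+12\theta}{2m}\Big)E_tX\le\frac{\nu}{1-2t}\Big(1+\frac{12.5\,\theta}n\Big).$$

Since $n\ge2m$, this implies $\big(1-\frac{1+25\theta}{2m}\big)E_tX\le\nu/(1-2t)$.

Thus $E_tX\le\nu^*/(1-2t)$. The left side is the derivative of $\log E[e^{tX}\mid s]$, and $\nu^*$ is nondecreasing in $t$. Integration proves the theorem. □

**Proposition 1** *For every column $j$ and every pair of rows, $E_tv_j\le2s_j/(I(1-2t))$.*

*Proof* We drop the index $j$ and prove a stronger statement. Condition on the labels of some individuals in this column, assuming that this event has positive probability. Call these individuals pinned and the others free. Let $c_h$ and $f_h$ count the pinned and free individuals with label $h$.

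For a pair $\{i,k\}$, put $K=c_i+c_k$ and $f=f_i+f_k$, so that $\sigma=K+f$. Under the conditioned law, define

$$\Gamma_{ik}=E\frac{\beta f}{1-\beta(\sigma-1)}.$$

We claim that $\Gamma_{ik}\le g:=2t/(1-2t)$ for every pinning and every pair. With nothing pinned, this is the proposition. We use induction on the number of free individuals. If there are none, then $\Gamma_{ik}=0$.

Write $f$ as a sum of indicators that a given free individual has label $i$ or has label $k$. Conditioning on one of these events pins one more individual and increases $K$ by one. We also have

$$\frac{1-\beta K}{1-\beta(\sigma-1)}=1+\frac{\beta(\sigma-K-1)}{1-\beta(\sigma-1)}.$$

Under the enlarged pinning, the right side has expectation at most $1+g$ by induction. Hence

$$(1-\beta K)\,\Gamma_{ik}\le(1+g)\,\beta\,Ef.$$

To bound $Ef$, condition further on $\mathcal F_{ik}$ and put $d=c_i-c_k$. If $d\ge0$ and $f\ge1$, Lemma 3(a) shows that the mean $e$ of a free spin satisfies $e\le\beta(d+(f-1)e)$. Thus $fe\le c_i\beta f/(1-\beta(\sigma-1))$. If $d<0$, the same lemma with the signs reversed gives $ED\le0$. The free spins then have total mean at most $-d\le c_k$. Averaging these bounds gives, for every pair,

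$$E(f_i-f_k)\le c_i\Gamma_{ik}+c_k.$$

Choose $\{i,k\}$ to maximize $\Gamma_{ik}$, and call the maximum $\Gamma$. We have

$$If=2\Big(s-\sum_hc_h\Big)+\sum_{h\ne i,k}\big[(f_i-f_h)+(f_k-f_h)\big].$$

It follows that $I\,Ef\le2(s-K)+(I-2)K\Gamma$. Put $x=K/s\in[0,1]$. Since $\beta=It/s$ and $2t(1+g)=g$, we obtain

$$\Big[1-\Big(\theta+\frac{(I-2)g}2\Big)x\Big]\Gamma\le g\,(1-x).$$

Finally, $\theta\le1/2$ and $g\le1/(I-1)$, so $\theta+(I-2)g/2<1$. Therefore $\Gamma\le g$. □

**Proposition 2** *We have $G_j\le v_j$. Moreover, for every real $\lambda$,*

$$\Big(1-\frac{1+12\theta}{2m}\Big)G_j\le(1-\lambda)^2v_j+\lambda^2\sum_{l\ne j}(1+12.5\,\beta_l)v_l.\tag{6}$$

*Proof* We work conditionally on $\mathcal F_{ik}$ and drop the index $j$. The case $\sigma=0$ is trivial. Otherwise, take a spin $\omega$ in the column, and put $x=D-\omega$, $U=\omega D$ and $H=ED^4$. Then $\omega x=U-1$. By exchangeability of the spins in the column,

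$$\sigma EU=G,\qquad EU^2=G,\qquad\sigma EU^3=H,\qquad EU^4=H.$$

Lemma 3(b), applied to the function $x$, gives $G-\sigma\le\beta((\sigma-2)G+\sigma)$. Hence

$$G\le\frac{\sigma(1+\beta)}{1-\beta(\sigma-2)}\le v.\tag{7}$$

Applied to the function $x(x^2-1)$, it gives

$$E[U^3-3U^2+2U]\le\beta E[U^4-4U^3+5U^2-2U],$$

that is,

$$(1-\beta(\sigma-4))H\le\big(3\sigma-2+\beta(5\sigma-2)\big)G.$$

Now $1-\beta(\sigma-4)=\sigma/v+3\beta$, and $(3v-1)(\sigma/v+3\beta)\ge3\sigma-1+\beta(9\sigma-3)$. Therefore $H\le(3v-1)G$.

Let $R=\sum_{l\ne j}M_l$, with $M_l$ as in Lemma 2. Sum Lemma 3(c) over $l\ne j$, using $\sum_{l\ne j}D_l=-D$. The result is

$$E[(U-1)(R+U)]\le\beta E[(U-1)^2(R+U)].$$

After multiplication by $\sigma$, this reads

$$(\sigma+R-1)G-\sigma R\le\beta\big[R((\sigma-2)G+\sigma)+H+(1-2\sigma)G\big].$$

Inserting the bound on $H$ gives

$$R\big[(1-\beta(\sigma-2))G-\sigma(1+\beta)\big]+\big[\sigma-1-\beta(3v-2\sigma)\big]G\le0.$$

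Multiply by $v/(\sigma(1+\beta))$ and use the second inequality in (7). We obtain $(R+v-C)G\le Rv$, where

$$C=\frac v\sigma\cdot\frac{1+\beta(3v-\sigma)}{1+\beta}\le\frac{1+\theta+\theta^2}{(1-\theta)^2}\le1+12\theta.$$

The first bound uses $v/\sigma\le1/(1-\theta)$ and $\beta\sigma\le\theta$. The second follows from convexity on $[0,1/2]$.

Since $R+v\ge2m$,

$$\Big(1-\frac{1+12\theta}{2m}\Big)G\le\frac{Rv}{R+v}\le(1-\lambda)^2v+\lambda^2R.$$

The upper bound on $M_l$ in Lemma 2 completes the proof. □

For the two remaining lemmas, let $\mu_l$ be the distribution on $\{-\sigma_l,-\sigma_l+2,\dots,\sigma_l\}$ given by

$$\mu_l(y)\propto\binom{\sigma_l}{(\sigma_l+y)/2}e^{\beta_ly^2/2}.$$

This is the law of $D_l$ when the constraint in (5) is removed.

**Lemma 2** *Put $M_l=\sigma_l$ if $\sigma_l\le1$. Otherwise, define $M_l$ by $1/(M_l+1)=1/(\sigma_l+1)-\beta_l$. Then $\sigma_l\le M_l\le(1+12.5\,\beta_l)v_l$, and*

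$$(M_l+1+y)\,\mu_l(y+1)\le(M_l+1-y)\,\mu_l(y-1)\qquad(y=1,2,\dots).\tag{8}$$

*Every convolution of the $\mu_l$ is even and is nonincreasing in absolute value on its parity class.*

*Proof* Drop $l$. The bounds on $M$ and (8) are immediate for $\sigma\le1$, so let $\sigma\ge2$. Then $\beta\le1/4$ and $a:=1-\beta(\sigma+1)\ge1/4$. In particular, $\sigma\le M<\infty$. Direct calculation gives

$$\frac{M-v}{\beta v}=\frac{(1+1/\sigma)(a+2\beta)+2}{a}\le\frac32+\frac{11}{4a}\le12.5.$$

For $0<y\le\sigma-1$ of the appropriate parity,

$$\frac12\log\frac{\mu(y-1)}{\mu(y+1)}=\operatorname{artanh}\frac y{\sigma+1}-\beta y\ge\operatorname{artanh}\frac y{M+1},$$

because the derivative of $\operatorname{artanh}$ is at least 1. This is (8). For other $y$, its left side is zero and its right side is nonnegative.

By (8), $\mu$ is a mixture of uniform distributions on sets $\{-r,-r+2,\dots,r\}$. The convolution of two such uniform distributions is again such a mixture, which proves the last assertion. □

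**Lemma 3** *Under (5), let $\omega$ be a free spin in column $j$, and put $x=D_j-\omega$ and $\beta=\beta_j$.*

*(a) Suppose that the pinned spins all lie in column $j$ and have sum $d\ge0$. Then $ED_j\ge0$ and $E\omega\le\beta Ex$.*

*(b) If nothing is pinned, then $E[\xi(x)(\omega-\beta x)]\le0$ for every odd function $\xi$ that is nonnegative on the positive integers.*

*(c) If nothing is pinned and $l\ne j$, then $E[x(\omega-\beta x)(M_l-\omega D_l)]\le0$.*

*Proof* Let $\rho$ be the convolution of the $\mu_l$ with $l\ne j$, and put $h(y)=e^{\beta y^2/2}\rho(y)$. Each configuration of column $j$ has weight $h(D_j)$. The function $h$ is even, and the number of configurations with a given sum is a binomial coefficient centered at $d$. Hence $ED_j\ge0$ when $d\ge0$.

The pair $(x,\omega)$ has weight $N(x)h(x+\omega)$, where $N(x)$ counts the configurations of the other free spins in the column. For $d\ge0$ and $x>0$, we have $N(x)\ge N(-x)$, with equality when $d=0$. By Lemma 2, $h(x+1)\le e^{2\beta x}h(x-1)$ for $x\ge1$. Therefore the odd function

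$$\sum_{\omega=\pm1}(\omega-\beta x)\,h(x+\omega)$$

is nonpositive for $x>0$. Summing it against $N(x)$ proves (a). Summing it against $N(x)\xi(x)$ proves (b).

For (c), put $y=-D_l-\omega$. Let $\rho$ now be the convolution over the columns other than $j$ and $l$, or the point mass at zero if there are none. The triple $(x,y,\omega)$ has weight

$$W(x)\,e^{\beta x\omega}\,\mu_l(y+\omega)\,\rho(x-y),$$

where $W(x)=N(x)e^{\beta x^2/2}$. Also, $M_l-\omega D_l=M_l+1+\omega y$. Define

$$A(x)=(1-\beta x)e^{\beta x},\qquad B(y)=(M_l+1+y)\,\mu_l(y+1).$$

Both functions are nonnegative on the ranges that occur. Write $A_e,A_o,B_e,B_o$ for their even and odd parts. After summing over $\omega$, the expectation in (c) is a positive multiple of

$$\sum_{x,y}W(x)\,x\,\big[A_o(x)B_e(y)+A_e(x)B_o(y)\big]\,\rho(x-y).$$

The first part is nonpositive because $xA_o(x)\le0$, which is $\tanh|\beta x|\le|\beta x|$. For the second part, (8) gives $B_o(y)\le0$ for $y>0$. By Lemma 2,

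$$x\sum_yB_o(y)\rho(x-y)=\sum_{y>0}B_o(y)\,x\,\big[\rho(x-y)-\rho(x+y)\big]\le0.$$

This proves (c). □

### Critical privacy parameter

Fix $J$ and rational row proportions $p$. Let $\mathcal A(\alpha)$ be the supremum of the Type I error of RandChiDist at level $\alpha$, taken over all $q$ and all $n$ for which $np$ is integral. Define

$$\tau=\frac{p_1(1-p_1)}{1-2p_1}\log\frac{1-p_1}{p_1},\qquad\Delta_\infty=\begin{cases}1/p_1+1/p_2&J\ge3,\\1/(p_1(1-p_1))&J=2,\end{cases}\qquad\epsilon_c=\tau\Delta_\infty,$$

with $\tau=1/2$ when $p_1=1/2$. We have $2p_1(1-p_1)\le\tau\le1/2$, so $\epsilon_c\ge2$. Also, $\tau=1/2$ only for two equal rows.

**Theorem 3** *If $\epsilon<\epsilon_c$, then $\sup_{0<\alpha<1}\mathcal A(\alpha)/\alpha<\infty$. For every $\epsilon>0$,*

$$\lim_{\alpha\to0}\frac{\log\mathcal A(\alpha)}{\log\alpha}=\gamma:=\min\Big\{1,\ \max\Big(\frac{\epsilon_c}\epsilon,\,2\tau\Big)\Big\}.$$

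*Proof* Write $t_n=\epsilon/\Delta_R$ and $t_\infty=\epsilon/\Delta_\infty$. Then $t_n\ge t_\infty$ and $t_n\to t_\infty$. Put $h=\min(t_\infty,1/2)$, so that $\gamma=\min(1,\tau/h)$.

Since $X\le nI$, (2) shows that any finite set of sample sizes contributes only $O(\alpha)$ to $\mathcal A(\alpha)$. If $\epsilon<\epsilon_c$, then $t_\infty<\tau$. Proposition 3 below then bounds $\psi(t_n)$ uniformly for large $n$, and (2) proves the first assertion.

For the upper bound on $\mathcal A$, fix $0<u<\min(\tau,h)$ and $h'>h$. By Proposition 3 and Markov's inequality, the error is at most $Ce^{-uz_\alpha}$ for all large $n$. For $\alpha<1/2$ and large $n$, we also have

$$\alpha\ge\max\big\{P(L\ge z_\alpha),\ \tfrac12P(\chi^2_\nu\ge z_\alpha)\big\}\ge ce^{-h'z_\alpha}.$$

The positive constants do not depend on $n$, $q$ or $\alpha$. Thus $\mathcal A(\alpha)=O(\alpha^{u/h'})$, and $u/h'$ can be arbitrarily close to $\gamma$.

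For the lower bound, letting $n\to\infty$ with a positive $q$ gives $\mathcal A(\alpha)\ge\alpha$. It remains to treat $\tau<h$, in which case $p_1<1/2$. Let $r_1=1-p_1$ and $r_i=p_ip_1/(1-p_1)$ for $i>1$. Direct calculation gives $\mathrm{KL}(r\|p)=\tau\chi^2(r\|p)$, in the notation of Proposition 3.

For small rational $\delta>0$, let $\pi$ be the probability table with columns $\delta r$, $p-\delta r$ and otherwise zero. Its mutual information $\mathcal I$ and its value $\phi=X/n$ satisfy

$$\mathcal I=\delta\,\mathrm{KL}(r\|p)+O(\delta^2),\qquad\phi=\delta\chi^2(r\|p)+O(\delta^2).$$

Fix $0<u<h$. Markov's inequality for $\chi^2_\nu+L$ gives $z_\alpha\le u^{-1}\log(C/\alpha)$, uniformly in $n$. Choose the least $n$ for which $n\pi$ is integral and $n\phi\ge u^{-1}\log(C/\alpha)$. Then $n=\log(1/\alpha)/(u\phi)+O(1)$.

Take $q=(\delta,1-\delta,0,\dots,0)$. By the method-of-types bound for each row, the table $n\pi$ has probability at least $(n+1)^{-2I}e^{-n\mathcal I}$. It leads to rejection with probability at least $1/2$. Hence

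$$\mathcal A(\alpha)\ge\alpha^{\mathcal I/(u\phi)+o(1)}.$$

Letting $\delta\to0$ and $u\to h$ completes the proof. □

**Proposition 3** *For all row sums, all $q$ and $0\le u<\tau$, we have $\psi(u)\le(1-u/\tau)^{-I(J-1)}$.*

*Proof* Write $\mathrm{KL}(r\|p)=\sum r_i\log(r_i/p_i)$ and $\chi^2(r\|p)=\sum(r_i-p_i)^2/p_i$. We first show that $\mathrm{KL}(r\|p)\ge\tau\chi^2(r\|p)$ for every probability vector $r$.

A minimizer of the difference lies in the interior of the simplex, since $x\log x$ has slope $-\infty$ at zero. At this point, $\log(r_i/p_i)-2\tau r_i/p_i$ does not depend on $i$. By strict concavity, $r_i/p_i$ takes at most two values.

Unless $r=p$, merge the indices with equal ratios. Both divergences are unchanged. We obtain a binary comparison in which a probability $a\ge p_1$ is increased. Hoeffding's inequality [21, Theorem 1] states that

$$\frac{\mathrm{KL}}{\chi^2}\ge\frac{a(1-a)}{1-2a}\log\frac{1-a}a\quad\text{for }a<\tfrac12,\qquad\frac{\mathrm{KL}}{\chi^2}\ge\frac12\quad\text{for }a\ge\tfrac12.$$

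The first bound equals $x/(2\sinh x)$ with $x=\log((1-a)/a)$, so it increases with $a$. The ratio is therefore at least $\tau$.

Applying this to each column gives

$$\tau X\le\sum_js_j\,\mathrm{KL}(O_{\cdot j}/s_j\,\|\,p)=\sum_im_i\,\mathrm{KL}(O_{i\cdot}/m_i\,\|\,s/n)\le\sum_im_i\,\mathrm{KL}(O_{i\cdot}/m_i\,\|\,q).$$

Agrawal [15, Theorem I.3] proved that $E\exp(\lambda m\,\mathrm{KL}(\hat q\|q))\le(1-\lambda)^{-(J-1)}$ for $0\le\lambda<1$. Here $\hat q$ is the empirical distribution of $m$ independent draws from $q$. Independence of the rows completes the proof. □

### Differentially private hypothesis testing

Let $\Psi$ be the smallest of the following bounds on $\psi(t)$ whose condition holds.

| Source | Bound | Condition |
|---|---|---|
| Theorem 1 | $\big(1-\frac{\kappa tn}{n-1}\big)^{-\nu/\kappa}$ | $\kappa tn<n-1$ |
| Theorem 2 | $(1-2t)^{-\nu^*/2}$ | equal rows and $t\le1/(2I)$ |
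| Proposition 3 | $(1-t/\tau)^{-I(J-1)}$ | $t<\tau$ |

Each condition implies $t<1/2$, and each bound is at least $(1-2t)^{-\nu/2}$. The last condition holds for all margins when $\epsilon<1$, because $\tau\Delta_R\ge2(1-p_1)\ge1$.

**Algorithm 1** Finite-sample $p$-value

**Input:** Table $O$, and $\epsilon$ for which one of the three conditions holds
**Output:** Private $p$-value

1. Calculate $X$, $\Delta_R$, $t$ and $\Psi$.
2. Set $Z=X+L$.
3. Return $p^*=\min\{1,\ \tfrac12\Psi e^{-tZ}\}$.

The output depends only on the release of RandChiDist and on public quantities, so it has the same privacy guarantee.

**Theorem 4** *Suppose that one of the three conditions holds.*

*(a) Under $H_0$, $P(p^*\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

*(b) For $\alpha<1/2$, the Type I error of RandChiDist is at most $\Lambda\alpha$, where*

$$\Lambda=\frac{\Psi\,(1-2t)^{\nu/2}}{F_\nu((1-2t)z_\alpha)}.$$

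*(c) If the rows are equal, $t\le1/(2I)$ and $\alpha\le1/e$, this error is also at most $e^{3/2}\alpha\log(1/\alpha)$.*

*Proof* Part (a) follows from (2), and part (b) follows from (2) and (3).

For (c), if $\nu=1$, then (2) and Theorem 2 bound the error by $\alpha/(1-2t)\le2\alpha$. Let $\nu\ge2$. Then $V=\chi^2_\nu+L$ has a log-concave density, and hence a log-concave survival function. Its hazard rate $h$ at $z_\alpha$ lies in $(0,t]$ by (1). Log-concavity gives

$$P(V\ge x)\le\min\{1,\ \alpha e^{-h(x-z_\alpha)}\}.$$

Put $a=\log(1/\alpha)$ and $u=h(1-1/a)\in[0,t)$. The last display implies

$$Ee^{u(V-z_\alpha)}\le\frac{e^{-ua/h}}{1-u/h}=e\,\alpha a.$$

By Theorem 2, $\psi(u)/Ee^{u\chi^2_\nu}\le(1-1/I)^{-(I-1)/2}\le\sqrt e$. Markov's inequality for $X+L$ now proves (c). □

### Complexity analysis

Calculating $X$ takes $O(IJ)$ operations, and calculating $\Delta_R$ and $\Psi$ takes $O(I)$. Algorithm 1 requires neither numerical integration nor resampling.

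## Evaluation

We evaluate the proved bounds directly. No simulation is involved.

### Significance results

Table 1 gives upper bounds on $\Lambda$, obtained using $z_\alpha\ge b\log10$. Each entry holds for every $q$ and every $\alpha\le0.05$, including genome-wide levels.

**Table 1** Guaranteed ratio of the Type I error of RandChiDist to $\alpha$

| Table | Row sums | $\epsilon$ | Ratio at most | Bound used |
|---|---|---|---|---|
| $2\times2$ | 50, 50 | 0.1 | 1.0007 | Theorem 2 |
| $4\times4$ | 25 each | 0.1 | 1.006 | Theorem 2 |
| $2\times3$ | 10, 10 | 0.1 | 1.008 | Theorem 1 |
| $2\times3$ | 20, 80 | 0.1 | 1.003 | Theorem 1 |
| $2\times3$ | 50, 50 | 0.5 | 1.025 | Theorem 2 |

More generally, fix $J$ and $\alpha<1/2$, and let $\epsilon\to0$. Since $\nu t\le J\epsilon$ and $\kappa t\le3.1\epsilon$, Theorem 1 gives

$$\log\big(\Psi(1-2t)^{\nu/2}\big)=O(\epsilon/n+\epsilon^2).$$

We also have $1-F_\nu(x)\le2^{\nu/2}e^{-x/4}$ and $z_\alpha\ge(I/\epsilon)\log(1/(2\alpha))$. Thus the denominator of $\Lambda$ is $1-O(\epsilon^2)$. It follows that $\Lambda=1+O(\epsilon/n+\epsilon^2)$, uniformly over $I$ and the row sums.

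The next proposition shows that the ratio can exceed 1, and that equal rows cannot be omitted from Theorem 4(c).

**Proposition 4** *Let $\alpha<1/2$.*

*(a) For a $2\times2$ table with $n\ge3$ and $q=(1/2,1/2)$, the Type I error of RandChiDist exceeds $\alpha$ for all sufficiently small $\epsilon$.*

*(b) For every $\epsilon>0$, the supremum of the error over $J$, $q$ and designs with two rows is at least $1/2$.*

*Proof* (a) The mean calculated in Theorem 1 gives $EX=(1-2^{1-n})n/(n-1)>1$. For small $\epsilon$, we have $z_\alpha\ge n\ge X$, so the error equals $\frac12\psi(t)e^{-tz_\alpha}$. By (3) and Jensen's inequality, its ratio to $\alpha$ is at least $e^{tEX}(1-2t)^{1/2}$. This exceeds 1 for small $t$.

(b) For a large integer $\lambda$, take $p_1=\lambda^{-2}$, $J-1=\lambda^{20}$, and $q_j=\lambda/n$ for $j<J$. Let $n\to\infty$ with $\lambda$ fixed. The contributions of the first $J-1$ columns converge to independent copies of a variable $V$. It is the binomial χ² value for $N\sim\text{Poisson}(\lambda)$ trials with success probability $p_1$, and $V=0$ if $N=0$. The last column contributes a nonnegative amount.

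Given $N\ge1$, $V$ has mean 1 and variance $2+\big(\frac1{p_1(1-p_1)}-6\big)/N$. Also, $V\le\lambda^2N$. Thus, for large $\lambda$,

$$EV=1-e^{-\lambda},\qquad\operatorname{Var}V\ge\lambda/2,\qquad E|V-EV|^3=O(\lambda^9).$$

By the Berry–Esseen theorem, the sum of the $\lambda^{20}$ copies is asymptotically normal as $\lambda\to\infty$. Its mean is $\nu-o(1)$, and its standard deviation is at least $\lambda^{10}\sqrt{\lambda/2}$. In contrast, $b=O(\lambda^2)$ and $z_\alpha=\nu+O(\lambda^{10})$. The probability that this sum plus $L$ exceeds $z_\alpha$ therefore tends to $1/2$. □

### Power results

For $\alpha<1/2$, Algorithm 1 rejects when $Z\ge z^*=b\log(\Psi/(2\alpha))$. By (3), $e^{t(z^*-z_\alpha)}\le\Lambda$. The second inequality in (1) then gives, for every fixed table,

$$P(X+L\ge z^*)\ge\Lambda^{-1}P(X+L\ge z_\alpha).$$

Against every alternative, Algorithm 1 thus retains at least the fraction $1/\Lambda$ of the power of RandChiDist. In the first four rows of Table 1, it retains more than 99%.

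## Discussion

Our results explain the small-sample behavior reported in [1, 2], and they show where it ends. For one case per nine controls, $\epsilon_c\approx2.75$. At $\epsilon=10$, the largest value considered in [1], Theorem 3 gives $\gamma\approx0.49$. For very small $\alpha$, the worst-case error in this design is therefore roughly $\sqrt\alpha$. Theorem 3 does not decide whether the ratio $\mathcal A(\alpha)/\alpha$ is bounded at $\epsilon=\epsilon_c$.

The range $t\le1/(2I)$ in Theorem 2 has the correct order. Take $J-1$ columns of size two and let $m\to\infty$, so that $\nu^*\to\nu$. The moment generating function tends to

$$\Big[e^{t(I-2)}\Big(1+\frac{e^{It}-1}I\Big)\Big]^{J-1}.$$

For fixed $\theta=It$ and large $I$, the logarithm of its ratio to $(1-2t)^{-\nu/2}$ is

$$(J-1)\Big[\frac{e^\theta-1-\theta-\theta^2}I+O(I^{-2})\Big].$$

This is positive at $\theta=2$. The χ² comparison thus needs a noise scale of order $I$, which is the order of the global sensitivity.

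The factor $\Lambda$ is close to 1 only when the noise dominates the spread of the statistic. For tables with very many columns, Algorithm 1 remains valid but may be conservative. In that regime, Theorem 4(c) is the more informative guarantee for equal rows.

## Conclusion

For fixed $J$ and row proportions, privacy noise makes the reference distribution of RandChiDist valid up to a constant factor at all sample sizes and levels when $\epsilon<\epsilon_c$. Except for two equal rows, this fails when $\epsilon>\epsilon_c$. Our exponential-moment bounds make the factor explicit for small $\epsilon$ and give a valid $p$-value from the same release.

Two questions remain for equal rows and $t\le1/(2I)$. We do not know whether $(n-1)X/n$ satisfies Theorem 2 with exactly $\nu$ degrees of freedom, or whether the logarithm in Theorem 4(c) can be removed.
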